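# ASYMPTOTICALLY WELL BEHAVED SADDLE FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT :** Let $L$ be a closed proper convex-concave function on $X\times Y$, where $X$ is a Banach space and $Y$ is a reflexive Banach space, and let $m=\sup_y\inf_xL(x,y)$. We study the following property.

"$L(x_n,y_n)$ tends to $m$ whenever $L$ has, at the points $(x_n,y_n)$, subgradients which tend to $0$."

Suppose that $m>-\infty$ or that $\inf_x\sup_yL=-\infty$. We prove that the property holds if and only if the subgradients stay away from $0$ on each level set $\{L=\lambda\}$, $\lambda\ne m$, and if and only if a family of global error bounds holds. The case $Y=\{0\}$ is the theorem of Auslender and Crouzeix in its Banach space form. If $X\neq\{0\}$, the first equivalence fails for every nonreflexive $Y$. In Hilbert spaces and for finite $m$, the property also characterizes the convergence in value of the proximal method under arbitrary errors tending to $0$.

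## I INTRODUCTION

Let $X$, $Y$ be real Banach spaces and $Z=X\times Y$. The function $L:Z\to[-\infty,+\infty]$ is always convex in $x$, concave in $y$, closed and proper (these terms are recalled in section II). The associated minimax problem has the two values

$$m=\sup_y\inf_xL(x,y)\ \le\ M=\inf_x\sup_yL(x,y).$$

No saddle point is assumed to exist. A numerical method for this problem is usually stopped when it finds a small subgradient. If the iterates are unbounded, does this test say anything about the value reached?

For a closed proper convex function $f$ on $\mathbb R^N$, the answer was given by Auslender and Crouzeix [3, Theorem 2.2], assuming that the sublevel sets lie in the relative interior of the domain. Every sequence with subgradients tending to $0$ is minimizing if and only if the subgradients stay away from $0$ on each level set $\{f=\lambda\}$, $\lambda>\inf f$. Another equivalent condition is that each inequality $f\le\lambda$, $\lambda>\inf f$, has a global error bound. Later work removed the interiority assumption and passed to arbitrary Banach spaces: see Auslender, Cominetti and Crouzeix [2], Lemaire [9], Penot [12], Azé and Corvellec [5], and the books [4], [18]. This is the strongest form of the theorem known to us.

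These proofs descend from a point to a lower sublevel set, by projection or by Ekeland's principle. For a saddle function, the sublevel sets are not convex and there are levels on both sides of $m$. The rate of descent is not even the relevant quantity: the function $f(x)-|y|$ can be decreased at rate $1$ from every point of its domain, whether $f$ is well behaved or not. We shall show that the theorem nevertheless extends to saddle functions.

For $z=(x,y)$ with $L(z)$ finite, let $T(z)$ be the set of $c=(x^*,y^*)\in Z^*$ such that

$$L(x',y)\ge L(z)+\langle x'-x,x^*\rangle,\qquad L(x,y')\le L(z)-\langle y'-y,y^*\rangle\qquad\forall (x',y')\in Z. \tag{1.1}$$

Elsewhere $T(z)$ is empty. In the differentiable case $T=(\nabla_xL,-\nabla_yL)$. We denote the graph of $T$ by $\Gamma$, and we call a sequence $(z_n,c_n)\in\Gamma$ *stationary* if $\|c_n\|\to0$. The class $\mathcal F$ consists of the functions $L$ such that

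$$\text{"}L(z_n)\to m\text{ for every stationary sequence }(z_n,c_n)\text{."}$$

For real $\lambda$, set

$$r(\lambda)=\inf\{\|c\| : c\in T(z),\ L(z)=\lambda\}\qquad(\inf\emptyset=+\infty). \tag{1.2}$$

Our main result is Theorem 2.7. It assumes that $Y$ is reflexive and that

$$m>-\infty\quad\text{or}\quad M=-\infty. \tag{1.3}$$

It states that $r$ is nonincreasing to the left of $m$ and nondecreasing to the right of $m$, that its one-sided limits away from $m$ are exact error bound constants, and that $L\in\mathcal F$ if and only if $r(\lambda)>0$ for all $\lambda\ne m$. Both assumptions hold automatically when $Y=\{0\}$, so the convex theorem in Banach spaces is a special case. As far as we know, the result is new already in finite dimension. In place of descent, the proof uses an intermediate value property of $L$ on $\Gamma$ with control of the subgradient.

Section II contains this theorem, an application to duality gaps, and examples showing that neither assumption can be dropped. Section III treats the approximate proximal method in Hilbert spaces, for finite $m$. Products carry the norm $\|z\|^2=\|x\|^2+\|y\|^2$, and the components of $z'$, $c'$, $z_n$ are written $(x',y')$, $(x'^*,y'^*)$, $(x_n,y_n)$.

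## II CHARACTERIZATIONS

Let $\mathrm{cl}_1L$ be obtained by replacing each $L(\cdot,y)$ with its biconjugate, and $\mathrm{cl}_2L$ by replacing each $L(x,\cdot)$ with $-(-L(x,\cdot))^{**}$. Following Rockafellar [13], $L$ is *closed* if $\mathrm{cl}_1\mathrm{cl}_2L=\mathrm{cl}_1L$ and $\mathrm{cl}_2\mathrm{cl}_1L=\mathrm{cl}_2L$. It is *proper* if the set

$$\operatorname{dom}L=\{(x,y): L(x,\cdot)<+\infty,\ L(\cdot,y)>-\infty\}$$

is nonempty. For $Y=\{0\}$ these are the closed proper convex functions.

Another standard case is a finite convex-concave function on a product $C\times D$ of nonempty closed convex sets, lower semicontinuous in $x$ and upper semicontinuous in $y$. It is extended by $+\infty$ for $x\notin C$, and by $-\infty$ for $x\in C$, $y\notin D$. Our examples are understood in this way.

*Except in Proposition 2.9 and in the last remark of this section, $Y$ is reflexive.* As in [13], we introduce

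$$F(x,y^*)=\sup_y\{L(x,y)+\langle y,y^*\rangle\},\qquad G(x^*,y)=\sup_x\{\langle x,x^*\rangle-L(x,y)\}.$$

A function and its biconjugate have the same conjugate. Since $L$ is closed, $F$ and $G$ can therefore be computed with $L$ replaced, respectively, by

$$\mathrm{cl}_1L(x,y)=\sup_{x^*}\{\langle x,x^*\rangle-G(x^*,y)\},\qquad \mathrm{cl}_2L(x,y)=\inf_{y^*}\{F(x,y^*)-\langle y,y^*\rangle\}.$$

This means that $F$ and $G$ are conjugate to each other in the duality between $W=X\times Y^*$ and $W^*=X^*\times Y$. They are proper, since otherwise $L$ would be identically $+\infty$ or $-\infty$.

For $g=(z,c)\in Z\times Z^*$ we have

$$\langle x,x^*\rangle-G(x^*,y)\le L(z)\le F(x,y^*)-\langle y,y^*\rangle. \tag{2.1}$$

The difference between the outer terms is

$$E(g)=F(x,y^*)+G(x^*,y)-q(g),\qquad\text{where } q(g)=\langle z,c\rangle .$$

Thus $E\ge0$, and $E(g)=0$ if and only if $g\in\Gamma$. Write $w=(x,y^*)$ and $w^*=(x^*,y)$. Then $E(g)=F(w)+F^*(w^*)-\langle w,w^*\rangle$, so $\Gamma$ is the graph of $\partial F$ with its coordinates reordered. In particular $\Gamma$ is closed.

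We also note that (1.1), written at a point $(z',c')\in\Gamma$, gives for every $z$

$$L(x',y)-\langle y'-y,y'^*\rangle\le L(z')\le L(x,y')+\langle x'-x,x'^*\rangle. \tag{2.2}$$

For $s>0$, set

$$\|g\|_s^2=s\|z\|^2+s^{-1}\|c\|^2,\qquad Q_s(g)=\tfrac12\|g\|_s^2+q(g)\ge0 .$$

The first lemma gathers known tools.

**Lemma 2.1** *Let $s,\delta>0$, let $a,g\in Z\times Z^*$ and $g'\in\Gamma$.*

a) *If $E(g)\le\delta^2$, then $g$ is at $\|\cdot\|_s$-distance less than $2\delta$ from $\Gamma$.*

b) *The function $E+Q_s(\cdot-a)$ is convex and its infimum is $0$.*

c) *The infimum of $Q_s(\cdot-a)$ over $\Gamma$ is $0$.*

d) *$E(g)\ge-q(g-g')$.*

e) *If $E(g)<+\infty$, then $|L(z')-L(z)|\le E(g)+(\|c\|+\|c'\|)\|z'-z\|$. In particular $(z,c)\mapsto L(z)$ is continuous on $\Gamma$.*

**Proof** Give $W$ the norm $|w|^2=s\|x\|^2+s^{-1}\|y^*\|^2$, and $W^*$ the dual norm. Then $\|g\|_s^2=|w|^2+|w^*|^2$.

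a) By the Brøndsted–Rockafellar theorem [6], the graph of $\partial F$ contains a pair whose components are within $\delta$ of $w$ and of $w^*$.

b) Let $a$ correspond to $(w_0,w_0^*)$, and set $k(w)=\frac12|w-w_0|^2-\langle w,w_0^*\rangle$. Expansion gives

$$E(g)+Q_s(g-a)=[F(w)+k(w)]+[F^*(w^*)+k^*(-w^*)].$$

This is convex. Since $k$ is continuous and $F+k$ is bounded below, Fenchel's duality theorem shows that the infima of the two brackets are opposite.

c) The function in b) has bounded sublevel sets, because $F$ and $F^*$ have continuous affine minorants. Also $Q_s$ is Lipschitz on bounded sets. It suffices to apply a) along a minimizing sequence. (This is the $r_L$-density of subdifferentials, see Simons and Wang [15].)

d) Add the inequalities $F(w)\ge\langle w,w'^*\rangle-F^*(w'^*)$ and $F^*(w^*)\ge\langle w',w^*\rangle-F(w')$, and use $E(g')=0$.

e) By (2.1), $L(z)$ is finite, and the definitions of $F$ and $G$ give

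$$L(x,y')\le L(z)+E(g)-\langle y'-y,y^*\rangle,\qquad L(x',y)\ge L(z)-E(g)+\langle x'-x,x^*\rangle .$$

Insert these bounds in (2.2). □

When $Y=\{0\}$, the inequality $E(g)\le\varepsilon$ says that $c$ is an $\varepsilon$-subgradient. The next statement thus extends [3, Proposition 2.1].

**Proposition 2.2** *If $E(z_n,c_n)\to0$ and $c_n\to0$, there is a stationary sequence $(z_n',c_n')$ with $L(z_n')-L(z_n)\to0$. In particular, $L(z_n)\to m$ if $L\in\mathcal F$.*

**Proof** Apply Lemma 2.1 a) with $s=1$, and then e). □

We come to the intermediate value property. The closest results we know are the connectedness theorems of Veselý [17] for the domain and the range of a subdifferential. Here we need to control the point, the value and the norm of the subgradient together.

**Lemma 2.3** *If $\lambda_0\le\lambda\le\lambda_1$, then $r(\lambda)\le\max(r(\lambda_0),r(\lambda_1))$.*

**Proof** Let $\Gamma^-$ and $\Gamma^+$ be the parts of $\Gamma$ where $L(z)\le\lambda$ and $L(z)\ge\lambda$. They are closed by Lemma 2.1 e). Fix $s>0$.

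1) Let $g_0\in\Gamma^-$, $g_1\in\Gamma^+$ and $\delta>0$. Note that $q(g_1-g_0)\ge0$ by Lemma 2.1 d). We claim that there are $g_0'\in\Gamma^-$, $g_1'\in\Gamma^+$ and a point $a$ of the segment $[g_0,g_1]$ such that

$$\|g_1'-g_0'\|_s\le4\delta,\qquad\|g_0'-a\|_s\le\sqrt{q(g_1-g_0)}+4\delta. \tag{2.3}$$

For $t\in[0,1]$ set

$$a_t=(1-t)g_0+tg_1,\qquad A_t=\{g:E(g)+Q_s(g-a_t)<\delta^2\},\qquad A=\bigcup_tA_t .$$

By Lemma 2.1 b), $A_t$ is nonempty and convex, so it lies in one connected component of $A$. A point of $A_t$ belongs to $A_{t'}$ for all $t'$ near $t$. Hence this component is a locally constant function of $t$, and $A$ is connected.

By Lemma 2.1 a), $A$ is covered by the two open sets of points at distance less than $2\delta$ from $\Gamma^-$ and from $\Gamma^+$. Both meet $A$, since $g_0\in A_0$ and $g_1\in A_1$. So there are $t$, $g\in A_t$, $g_0'\in\Gamma^-$ and $g_1'\in\Gamma^+$ with $\|g_i'-g\|_s<2\delta$ for $i=0,1$.

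Since $q$ is a quadratic form, Lemma 2.1 d) gives

$$-E(g)\le(1-t)q(g-g_0)+t\,q(g-g_1)=q(g-a_t)+t(1-t)\,q(g_1-g_0).$$

Consequently

$$\tfrac12\|g-a_t\|_s^2=Q_s(g-a_t)-q(g-a_t)<\delta^2+\tfrac14q(g_1-g_0),$$

and (2.3) holds with $a=a_t$.

2) Start from $g_i=(z_i,c_i)\in\Gamma$ with $L(z_i)=\lambda_i$, $i=0,1$. (If one of these points does not exist, there is nothing to prove.) Apply 1) repeatedly, with $\delta=2^{-n}$ at step $n\ge1$. This produces pairs $(g_0^n,g_1^n)\in\Gamma^-\times\Gamma^+$ with $\|g_1^n-g_0^n\|_s\le4\cdot2^{-n}$. As $q\le\frac12\|\cdot\|_s^2$, (2.3) yields

$$\|g_0^{n+1}-g_0^n\|_s\le(4+2+4)\,2^{-n}\qquad(n\ge1).$$

Both sequences therefore converge to the same point $g=(z,c)\in\Gamma^-\cap\Gamma^+$. This point satisfies $L(z)=\lambda$, and its $\|\cdot\|_s$-distance to $[g_0,g_1]$ is at most $\sqrt{q(g_1-g_0)}+12$. Hence

$$r(\lambda)\le\|c\|\le\max(\|c_0\|,\|c_1\|)+\sqrt s\,\Big(\sqrt{q(g_1-g_0)}+12\Big).$$

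The number $q(g_1-g_0)$ does not depend on $s$. Let $s\to0$, and then take the infimum over $g_0$ and $g_1$. □

The decrease of a convex function over a ball will be replaced by the local gap

$$\Delta(z,t)=\sup\{L(x,y')-L(x',y):\|z'-z\|\le t\},\qquad z\in\operatorname{dom}L,\ t\ge0 .$$

The quotient $\Delta(z,t)/t$ is the normalized duality gap of Applegate, Hinder, Lu and Lubin [1]. The expression inside the supremum is a concave function of $z'$ which vanishes at $z$. Hence $\Delta(z,\cdot)$ is nonnegative, nondecreasing and concave.

**Lemma 2.4** *Let $z\in\operatorname{dom}L$ and $\varepsilon,t,\eta>0$, and suppose that $\Delta(z,t)<\varepsilon t$. Then there is $(z',c')\in\Gamma$ such that*

$$\|z'-z\|<t,\qquad\|c'\|<\varepsilon,\qquad L(x',y)-\eta\le L(z')\le L(x,y')+\eta. \tag{2.4}$$

*In particular $|L(z')-L(z)|\le\Delta(z,t)+\eta$.*

**Proof** Take $s=\varepsilon/t$. By Lemma 2.1 c), there are $(z_n,c_n)\in\Gamma$ with $\eta_n=Q_s(z_n-z,c_n)\to0$. Set $u_n=\|z_n-z\|/t$ and $v_n=\|c_n\|/\varepsilon$. Then

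$$\eta_n=\tfrac{\varepsilon t}2(u_n^2+v_n^2)+\langle z_n-z,c_n\rangle\ge\tfrac{\varepsilon t}2(u_n-v_n)^2 ,$$

so $u_n-v_n\to0$. From (2.2) and concavity,

$$\tfrac{\varepsilon t}2(u_n^2+v_n^2)-\eta_n=\langle z-z_n,c_n\rangle\le L(x,y_n)-L(x_n,y)\le\Delta(z,t)\max(1,u_n).$$

Thus $(u_n)$ is bounded, and each of its cluster points $u$ satisfies $\varepsilon t\,u^2\le\Delta(z,t)\max(1,u)$, which forces $u<1$. So $u_n<1$ and $v_n<1$ for large $n$.

Next, $\eta_n$ is the sum of two nonnegative terms, namely

$$\tfrac s2\|x_n-x\|^2+\tfrac1{2s}\|x_n^*\|^2+\langle x_n-x,x_n^*\rangle$$

and its analogue in $y$. Hence $\langle x_n-x,x_n^*\rangle\le\eta_n$ and $\langle y_n-y,y_n^*\rangle\le\eta_n$. By (2.2), the pair $(z_n,c_n)$ satisfies (2.4) for large $n$. The last assertion holds because $(x',y)$ and $(x,y')$ are within distance $t$ of $z$. □

We now locate the level where $r$ is smallest. Let $\rho=\inf\{\|c\|:(z,c)\in\Gamma\}$, which is finite by Lemma 2.1 c). For finite $m$, the argument below combines classical asymptotic duality with Proposition 2.2. Almost stationary points of saddle functions were obtained earlier by McLinden [10].

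**Lemma 2.5** *Under (1.3), there are $(z_n,c_n)\in\Gamma$ with $\|c_n\|\to\rho$ and $L(z_n)\to m$. If $m$ is finite, then $\rho=0$.*

**Proof** a) Let $m$ be finite. The function $h(y^*)=\inf_xF(x,y^*)$ is convex on $Y^*$. Its conjugate, defined on $Y^{**}=Y$, is

$$h^*(y)=G(0,y)=-\inf_xL(x,y).$$

Hence $h^{**}(0)=m$. It follows that $h$ has a continuous affine minorant, so $h^{**}$ is its lower semicontinuous hull. There are thus $x_n$ and $y_n^*\to0$ with $F(x_n,y_n^*)\to m$.

Choose $y_n$ with $-G(0,y_n)\to m$. After replacing $(x_n,y_n^*)$ by a subsequence, we may assume that $\langle y_n,y_n^*\rangle\to0$. At $g_n=((x_n,y_n),(0,y_n^*))$, both outer terms of (2.1) tend to $m$. Proposition 2.2 then gives a stationary sequence whose values tend to $m$.

b) Let $m=+\infty$. Take $\varepsilon>\rho$, a pair $(z_0,c_0)\in\Gamma$ with $\|c_0\|<\varepsilon$, and $\mu\in\mathbb R$. There is $\bar y$ with $L(\cdot,\bar y)\ge\mu$. The point $z=(x_0,\bar y)$ belongs to $\operatorname{dom}L$, and (1.1) gives

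$$\Delta(z,t)\le L(z_0)+\|c_0\|(\|\bar y-y_0\|+t)-\mu .$$

This is less than $\varepsilon t$ for large $t$. Lemma 2.4 provides $(z',c')\in\Gamma$ with $\|c'\|<\varepsilon$ and $L(z')\ge L(x',\bar y)-1\ge\mu-1$. Let $\varepsilon\downarrow\rho$ and $\mu\to+\infty$.

c) Let $m=M=-\infty$. Argue as in b) with $z=(\bar x,y_0)$, where $L(\bar x,\cdot)\le\mu$. The last inequality of (2.4) now gives $L(z')\le\mu+1$. □

It remains to define the error bound. For real $\lambda\ne m$, let $O_\lambda=(\lambda,+\infty)$ if $\lambda>m$, and $O_\lambda=(-\infty,\lambda)$ if $\lambda<m$. For $z\in\operatorname{dom}L$ set

$$d_\lambda(z)=\inf\{\|z'-z\|:L(x,y')-L(x',y)\ge|L(z)-\lambda|\},$$

and let

$$\ell(\lambda)=\inf\Big\{\frac{|L(z)-\lambda|}{d_\lambda(z)}:z\in\operatorname{dom}L,\ L(z)\in O_\lambda\Big\}, \tag{2.5}$$

a quotient with denominator $0$ being $+\infty$. If $Y=\{0\}$, $L=f$ and $f(x)>\lambda>m$, then $d_\lambda(x)$ is the distance from $x$ to $\{f\le\lambda\}$. So (2.5) extends the function $\ell$ of [3]. For convex functions, the following formula is known, see [5].

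**Lemma 2.6** *For every real $\lambda\ne m$ we have $\ell(\lambda)=\inf\{r(\mu):\mu\in O_\lambda\}$.*

**Proof** Let $z\in\operatorname{dom}L$ with $L(z)\in O_\lambda$, and set $\gamma=|L(z)-\lambda|$. Both $L(z)$ and $m$ lie between $\inf_{x'}L(x',y)$ and $\sup_{y'}L(x,y')$. Therefore

$$\sup_t\Delta(z,t)\ge|L(z)-m|>\gamma, \tag{2.6}$$

and in particular $d_\lambda(z)$ is finite.

If $c\in T(z)$, then $L(x,y')-L(x',y)\le\|c\|\,\|z'-z\|$ for all $z'$, so that $\gamma\le\|c\|\,d_\lambda(z)$. This proves that $\ell(\lambda)\le r(\mu)$ for all $\mu\in O_\lambda$.

Conversely, let $\varepsilon>\ell(\lambda)$, and choose $z$ as above with $\gamma<\varepsilon\,d_\lambda(z)$. Take $t,t'$ such that $\gamma/\varepsilon<t<t'<d_\lambda(z)$. Then $\Delta(z,t)\le\Delta(z,t')\le\gamma$. If $\Delta(z,t)$ were equal to $\gamma$, concavity would give $\Delta(z,\cdot)\le\gamma$ everywhere, contrary to (2.6). Hence $\Delta(z,t)<\gamma<\varepsilon t$.

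By Lemma 2.4 there is $(z',c')\in\Gamma$ with $\|c'\|<\varepsilon$ and $|L(z')-L(z)|<\gamma$. Then $\mu=L(z')$ lies in $O_\lambda$ and $r(\mu)<\varepsilon$. □

**Theorem 2.7** *Let $X$ be a Banach space, $Y$ a reflexive Banach space, and $L$ a closed proper convex-concave function on $X\times Y$ satisfying (1.3). Then $r$ is nonincreasing on $(-\infty,m)$ and nondecreasing on $(m,+\infty)$, and*

$$\ell(\lambda)=\lim_{\mu\uparrow\lambda}r(\mu)\ \text{ if }\lambda<m,\qquad\ell(\lambda)=\lim_{\mu\downarrow\lambda}r(\mu)\ \text{ if }\lambda>m. \tag{2.7}$$

*Moreover, the following statements are equivalent:*

1) *$L\in\mathcal F$.*

2) *$r(\lambda)>0$ for all real $\lambda\ne m$.*

3) *$\ell(\lambda)>0$ for all real $\lambda\ne m$.*

**Proof** Let $\lambda$ lie strictly between $m$ and a real number $\mu$, and take the sequence of Lemma 2.5. For large $n$, $\lambda$ lies between $L(z_n)$ and $\mu$, so Lemma 2.3 gives $r(\lambda)\le\max(\|c_n\|,r(\mu))$. Since $\|c_n\|\to\rho\le r(\mu)$, we obtain

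$$r(\lambda)\le r(\mu). \tag{2.8}$$

This is the stated monotonicity, and (2.7) follows from Lemma 2.6.

1) ⇒ 2). If $r(\lambda)=0$, there is a stationary sequence with constant value $\lambda$. So $\lambda=m$.

2) ⇒ 1). Let $(z_n,c_n)$ be stationary, and suppose that $L(z_n)$ does not tend to $m$. Then some real $\lambda$ lies strictly between $m$ and $L(z_n)$ for infinitely many $n$. For these $n$, (2.8) gives $r(\lambda)\le r(L(z_n))\le\|c_n\|$. Hence $r(\lambda)=0$, which contradicts 2).

2) ⇔ 3). If $\lambda$ lies strictly between $m$ and $\mu$, then $r(\lambda)\le\ell(\lambda)\le r(\mu)$ by (2.8) and Lemma 2.6. □

**Remark** Take $Y=\{0\}$. Then $m=M<+\infty$, so (1.3) holds, and $r=\ell=+\infty$ below $m$. Under the assumptions of [3], the function $k$ of that paper coincides with $\ell$ [3, Lemma 2.1]. Theorem 2.7 therefore contains all three statements of [3, Theorem 2.2].

**Remark** When $m$ is finite, monotonicity gives the best possible stopping rule. For $\eta>0$, the test

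$$c\in T(z),\qquad\|c\|<\min(r(m-\eta),r(m+\eta))$$

guarantees that $|L(z)-m|<\eta$, and no larger threshold does so.

A new question for saddle functions is what happens between $m$ and $M$. For semidefinite programs, Tsuchiya, Lourenço, Muramatsu and Okuno [16] showed that the limit values of certain regularizations move monotonically from one end of the gap to the other. We find that every level inside a finite gap carries a stationary sequence.

**Proposition 2.8** *Let $X$ and $Y$ be reflexive, and let $m$ and $M$ be finite. Then $r=0$ on $(m,M)$. In particular, $m=M$ as soon as $r$ is positive on a dense set of levels.*

**Proof** Lemma 2.5 gives a stationary sequence with values tending to $m$. Applied to the function $(y,x)\mapsto-L(x,y)$, it gives one with values tending to $M$. Now use Lemma 2.3. □

The next result shows that, for $X\ne\{0\}$, the spaces $Y$ for which Theorem 2.7 holds are exactly the reflexive ones.

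**Proposition 2.9** *Suppose that $X\ne\{0\}$ and that $Y$ is not reflexive. There is a closed proper convex-concave function on $X\times Y$ such that $m=0$, $r(\lambda)>0$ for all real $\lambda$, and $L\notin\mathcal F$.*

**Proof** By James's theorem [11], some $\varphi\in Y^*$ of norm $1$ does not attain its norm. Choose $\xi\in X^*\setminus\{0\}$ and set

$$L(x,y)=\varphi(y)-\xi(x)\big(\|y\|-\varphi(y)\big)\qquad\text{for }\xi(x)\ge0,\ \|y\|\le1 .$$

The infimum in $x$ is $0$ for $y=0$ and $-\infty$ otherwise, so $m=0$.

On the domain, $L<1$ and $\sup_{y'}L(x,y')=1$. If $c\in T(z)$, then (1.1) gives $1\le L(z)+2\|c\|$. Thus $r(\lambda)\ge(1-\lambda)/2$ for $\lambda<1$, while $r(\lambda)=+\infty$ for $\lambda\ge1$.

By the Bishop–Phelps theorem [11], there are $\varphi_n\to\varphi$ and $y_n$ such that $\|\varphi_n\|=\|y_n\|=\varphi_n(y_n)=1$. Then $\varphi(y_n)\to1$ and

$$\big((\varphi(y_n)-1)\xi,\ \varphi_n-\varphi\big)\in T(0,y_n).$$

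This sequence is stationary, and $L(0,y_n)\to1\ne m$. □

**Examples** For $L(x,y)=xy$ on $\mathbb R^2$ we have $m=0$ and $r(\lambda)=\sqrt{2|\lambda|}$. Both monotone branches are present, and $L\in\mathcal F$.

Assumption (1.3) cannot be dropped. Let $L(x,y)=xe^{-y}$ for $x\le-1$, $y\ge0$, so that $m=-\infty$ and $M=0$. Every $c\in T(z)$ satisfies $y^*\le L(z)<0$. Hence $r(\lambda)\ge|\lambda|$ for $\lambda<0$, and $r(\lambda)=+\infty$ for $\lambda\ge0$. However, the points $(-1,n)$ give a stationary sequence whose values tend to $0$.

Lemma 2.3 is false for general smooth functions. For Broughton's polynomial $x+x^2y$ [7], the least norm of the gradient on the level $0$ is $1$. On a level $\lambda\ne0$, the point $(2\lambda,-1/(4\lambda))$ has gradient $(0,4\lambda^2)$.

**Remark** Up to Theorem 2.7, reflexivity was used only to identify $Y$ with the dual of the space containing the $y^*$. The same proofs therefore apply when $Y=P^*$ for an arbitrary Banach space $P$, provided that $y^*$ is taken in $P$ in (1.1) and in the definition of $\mathrm{cl}_2$. This covers the Lagrangian $\inf_p\{F(x,p)-\langle p,y\rangle\}$ of any closed proper convex function $F$ on $X\times P$, subject to (1.3).

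## III CONVERGENCE OF THE APPROXIMATE PROXIMAL METHOD

In this section $X$ and $Y$ are Hilbert spaces, identified with their duals, and $m$ is finite. The operator $T$ is maximal monotone [13]. Hence $J=(I+T)^{-1}$ and $R=I-J$ are everywhere defined and nonexpansive, and $\Gamma=\{(Ju,Ru):u\in Z\}$.

Given $z_n$, set

$$\Phi_n(x,y)=L(x,y)+\tfrac12\|x-x_n\|^2-\tfrac12\|y-y_n\|^2 .$$

An *approximate proximal sequence* is a sequence $(z_n)$ such that, for some nonnegative numbers $\varepsilon_n\to0$,

$$\Phi_n(x_{n+1},y)\le\Phi_n(x,y_{n+1})+\varepsilon_n\qquad\forall(x,y)\in Z. \tag{3.1}$$

The classical theory [14] requires summable errors. Nonsummable errors are treated in [8] under a continuity assumption on the inverse operator. For well behaved convex functions, [3, Theorem 3.1] needs only $\varepsilon_n\to0$, but it adds a descent test at each step. We shall use no such test, and we shall also prove a converse.

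### 3.1 Uniform decrease of the residuals

**Lemma 3.1** *If $L\in\mathcal F$, there is $\varepsilon_0>0$ with the following property. For every $\varepsilon\in(0,\varepsilon_0]$ there is an integer $K\ge1$ such that*

$$\|Ru\|\le\varepsilon\ \Longrightarrow\ \|RJ^Ku\|\le\varepsilon/2 .$$

**Proof** By Proposition 2.2 there is $\varepsilon_0>0$ such that

$$E(z,c)\le\varepsilon_0,\quad\|c\|\le2\varepsilon_0\ \Longrightarrow\ |L(z)-m|\le1. \tag{3.2}$$

Given $\varepsilon\le\varepsilon_0$, choose an integer $N>16/\varepsilon^2$ and set $\sigma=\min(\varepsilon/8,1/N)$. Choose an integer $p\ge N\varepsilon^2/\sigma^2$ and set $K=pN$.

Let $\|Ru\|\le\varepsilon$, and put $u_k=J^{k+1}u$ and $c_k=RJ^ku$. Then $(u_k,c_k)\in\Gamma$ and $u_k-u_{k+1}=c_{k+1}$. The monotonicity of $T$ gives

$$\|c_{k+1}\|^2+\|c_{k+1}-c_k\|^2\le\|c_k\|^2 .$$

So $\|c_k\|$ is nonincreasing and $\sum_k\|c_{k+1}-c_k\|^2\le\varepsilon^2$. Among the first $p$ blocks of $N$ consecutive terms of this series, one has sum at most $\varepsilon^2/p$. By the Cauchy–Schwarz inequality, there is thus $j\le K-N$ with

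$$\|c_k-c_{j+N}\|\le\sigma\qquad(j\le k\le j+N).$$

Write $g=(z,c)=(u_j,c_j)$ and $g'=(z',c')=(u_{j+N},c_{j+N})$. Then $z-z'=c_{j+1}+\dots+c_{j+N}$, and $q(g-g')\le N\varepsilon\sigma\le\varepsilon$. Consider the two mixed points

$$g^+=((x,y'),(x'^*,y^*)),\qquad g^-=((x',y),(x^*,y'^*)).$$

Since $E(g)=E(g')=0$, the definition of $E$ gives

$$E(g^+)+E(g^-)=q(g-g')\le\varepsilon .$$

The dual components of $g^+$ and $g^-$ have norm at most $\sqrt2\,\varepsilon$. So (3.2) applies to both points, and with (2.2) we get

$$2\ge L(x,y')-L(x',y)\ge\langle z-z',c'\rangle\ge N\|c'\|(\|c'\|-\sigma).$$

If $\|c'\|>\varepsilon/2$, the last term exceeds $3N\varepsilon^2/16>3$, which is impossible. Hence $\|c_K\|\le\|c'\|\le\varepsilon/2$. □

### 3.2 Convergence with errors tending to zero

**Theorem 3.2** *Let $X$ and $Y$ be Hilbert spaces and let $m$ be finite. Then $L\in\mathcal F$ if and only if $L(z_n)\to m$ for every approximate proximal sequence.*

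**Proof** Let $u\in Z$, $\hat z=Ju$ and $(e_1,e_2)=u-z_n$. Since $u-\hat z\in T(\hat z)$, (1.1) gives for all $(x,y)$

$$\begin{aligned}\Phi_n(x,\hat y)&\ge\Phi_n(\hat z)+\langle x-\hat x,e_1\rangle+\tfrac12\|x-\hat x\|^2,\\ \Phi_n(\hat x,y)&\le\Phi_n(\hat z)-\langle y-\hat y,e_2\rangle-\tfrac12\|y-\hat y\|^2 .\end{aligned} \tag{3.3}$$

1) Suppose that $L\in\mathcal F$ and that (3.1) holds. Take $u=z_n$ in (3.3), and use (3.1) at the three points $\hat z$, $(\hat x,y_{n+1})$ and $(x_{n+1},\hat y)$. We obtain

$$\|z_{n+1}-Jz_n\|\le\sqrt{2\varepsilon_n},\qquad|\Phi_n(z_{n+1})-\Phi_n(Jz_n)|\le\varepsilon_n. \tag{3.4}$$

Fix $\varepsilon\in(0,\varepsilon_0]$ and take $K$ from Lemma 3.1. The set $S_\varepsilon=\{u:\|Ru\|\le\varepsilon\}$ is nonempty by Lemma 2.5. Let $d$ denote the distance to it.

The map $J^K$ is nonexpansive and sends $S_\varepsilon$ into $S_{\varepsilon/2}$. As $R$ is nonexpansive, $S_\varepsilon$ contains the closed ball of radius $\varepsilon/2$ around each point of $S_{\varepsilon/2}$. Therefore

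$$d(J^Ku)\le\max(d(u)-\varepsilon/2,\,0)\qquad\forall u\in Z .$$

By (3.4), $\|z_{n+K}-J^Kz_n\|\le\varepsilon/4$ for large $n$, and then

$$d(z_{n+K})\le\max(d(z_n)-\varepsilon/4,\ \varepsilon/4).$$

Applying this along each residue class modulo $K$, we see that $d(z_n)\le\varepsilon/4$ for all large $n$. Hence $\|Rz_n\|\le5\varepsilon/4$ for these $n$.

Since $\varepsilon$ is arbitrary, $(Jz_n,Rz_n)$ is stationary, and so $L(Jz_n)\to m$. The differences $Jz_n-z_n$ and $z_{n+1}-z_n$ tend to $0$, so (3.4) gives $L(z_n)\to m$.

2) For the converse, it is enough to show that, for any stationary sequence $(\bar z_k,\bar c_k)$, the points $\bar z_k$ form a subsequence of an approximate proximal sequence. By (3.3), the choice $z_{n+1}=Ju_n$ satisfies (3.1) with $\varepsilon_n=\frac12\|u_n-z_n\|^2$.

Set $v_k=\bar z_k+\bar c_k$, so that $Jv_k=\bar z_k$, and set $\delta_k=\|\bar c_k\|+1/k$. Starting from any point, we proceed in stages $k=1,2,\dots$ During stage $k$, let $u_n$ be the point nearest to $v_k$ in the closed ball of center $z_n$ and radius $\delta_k$, and put $z_{n+1}=Ju_n$. The stage ends when $u_n=v_k$, and then $z_{n+1}=\bar z_k$. As long as $u_n\ne v_k$,

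$$\|z_{n+1}-v_k\|\le\|Ju_n-Jv_k\|+\|\bar c_k\|\le\|u_n-v_k\|+\|\bar c_k\|=\|z_n-v_k\|-1/k .$$

So every stage is finite. During stage $k$ we have $\varepsilon_n\le\delta_k^2/2$, and hence $\varepsilon_n\to0$. □
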